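# Counting Emitted Hidden Particles: An Exact Threshold for Reactions Among $k$ Particle Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schulte showed that a theorist who seeks conservation principles may have to posit hidden particles. His procedure posits a new one for each anomalous observation. This paper asks how far that number can be reduced when hidden particles occur only among the products of a reaction.

Suppose that the detectable particles fall into $k\ge2$ disjoint finite families, and that each transition under investigation involves one particle from each family. I show that every classification of these transitions as possible or impossible results from a single integer-valued selection rule with $2k$ hidden particles, however large the families are. The number $2k$ is exact: some classifications cannot be obtained with fewer hidden particles, even with any number of real-valued rules. The same threshold determines whether a bound on the number of hidden particles helps in predicting which of these transitions are possible. Without the division into families no constant suffices: for $N$ decays of one particle into others, the number needed in the worst case is of order $\log N$.

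## 1 Ontology and Empirical Content

An inquirer who may invent an unobserved entity whenever a prediction fails runs little risk of refutation. A natural safeguard is to ration the entities. If a theory accounts for a million observations with half a dozen kinds of hidden object, we are inclined to think that it has found a regularity. This paper examines that inclination in a setting where it can be assessed exactly.

The setting comes from Schulte's study of inference in particle physics ([2000]). There a theorist looks for additive conservation principles, or selection rules, that permit the observed reactions and as few others as possible. Schulte proves that hidden particles can tighten the fit. His construction keeps the selection rules in place and balances each anomalous transition by adding a new hidden particle to its products. He also raises the worry that physicists could find conservation principles for any evidence at all, and answers it by pointing to the limits on what such principles can express ([2000], Sec. 2).

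Two questions suggest themselves. How many of these hidden particles are really needed? And how many can we grant a theorist before the worry becomes justified? For transitions that take one particle from each of $k$ families, with hidden particles confined to the products, both questions have the same answer. *Every* pattern of possible and impossible transitions can be fitted with $2k$ hidden particles, and this is false for $2k-1$. Thus six hidden particles suffice for any pattern of decays $a\to b+c$ among three families. Eight suffice for any pattern of collisions $a+b\to c+d$ among four. Neither number can be lowered.

Several earlier results are close to this one. Valdés-Pérez and Erdmann ([1994]) show that, without hidden particles, one selection rule can do the work of many against finitely many unobserved reactions. Schulte ([2009]) uses the Smith normal form to find hidden particles in a version of the model where the permitted reactions form a group. Bogart, O'Neill and Woods ([2022], [2023]) study quotients of numerical semigroups; in present terms, they show that no fixed number of hidden products suffices when a detected particle may occur with arbitrary multiplicity. Nguyen and Pak ([2019]) show that Presburger formulas with ten variables and eighteen inequalities can have arbitrarily large VC dimension, so that such formulas define every pattern on two families. Their formulas alternate quantifiers, whereas hidden particles supply only existential ones. None of these results gives the upper or the lower bound $2k$.

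## 2 Transitions, Families and Hidden Products

A **conservation theory** with $m$ selection rules and $h$ hidden particles assigns a vector of $m$ real quantum numbers to each detectable particle. It also assigns vectors $\eta_1,\dots,\eta_h\in\mathbb R^m$ to the hidden particles. Throughout, 'particle' means a type of particle, and a reaction may produce many copies of a hidden type.

The **deficit** $\Delta(x)$ of a transition $x$ is the sum of the quantum numbers of its detected reagents minus the sum for its detected products. The theory **allows** $x$ if hidden products can make up the deficit, that is, if

$$\Delta(x)=y_1\eta_1+\dots+y_h\eta_h\quad\text{for some }y_1,\dots,y_h\in\mathbb N=\{0,1,2,\dots\}.$$

The requirement $y_c\ge0$ deserves comment. Schulte's example and his construction place hidden particles among the products. His definition of a reaction admits at most two reagents, so a collision of two detected particles has no room for a hidden reagent. But the proof of his Proposition 3 lets hidden particles have net occurrences of either sign, and this is why the allowed transitions are there closed under all integer combinations. My results concern the first reading, on which hidden particles are emitted but never absorbed. I return to the second in Section 6.

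Let $K$ be the finite set of transitions under investigation. A **pattern** on $K$ is a subset $F\subseteq K$. A theory **fits** $F$ if the members of $K$ that it allows are exactly those in $F$. So if $F$ lists the observations, and background knowledge confines attention to $K$, a theory that fits $F$ is a closest fit in Schulte's sense.

Now let $I_1,\dots,I_k$ be disjoint, finite, nonempty **families** of detectable particles, where $k\ge2$. The **grid** on these families is $K=I_1\times\dots\times I_k$. We may read its tuples as decays $x_1\to x_2+\dots+x_k$ or, if $k\ge3$, as collisions $x_1+x_2\to x_3+\dots+x_k$. Call a function on the grid **additive** if it has the form

$$f(x)=f_1(x_1)+\dots+f_k(x_k).$$

On either reading the possible deficit functions are exactly the additive functions, so the choice makes no difference.

## 3 Fitting Every Pattern With $2k$ Hidden Particles

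No transition in a grid is a sum of other transitions in the grid. Hence the method of adding one hidden product per anomaly spends one hidden particle on every member of $F$. With $n$ particles in each family, that can be as many as $n^k$. It turns out that the number need not depend on $n$ at all.

**Theorem 1** *Let $k\ge2$. Every pattern on a grid of $k$ families is fitted by a conservation theory with $2k$ hidden particles and one selection rule. All quantum numbers may be taken to be integers, and those of the hidden particles positive.*

The proof is in Section 8. In arithmetical terms, the vertices of any $k$-partite $k$-uniform hypergraph can be given integer weights so that a tuple is an edge just in case its total weight lies in a certain additive semigroup with $2k$ generators.

The idea is to view the question whether a deficit can be made up as the question whether a region contains a lattice point. Consider a rectangle of fixed small area in the plane. Making it longer and thinner changes which digits of its position decide whether it contains a lattice point. So one particle can select a digit by setting the shape of the rectangle, while another stores a row of answers in its position. This uses four inequalities, and each inequality costs a hidden particle. (That digits can be extracted with a quadratic irrational is known from Hieronymi's work on definability ([2016]).)

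To handle more families, I arrange for the gap between the lattice point and a corner of the rectangle to be the *next* rectangle. Its shape then records all the particles read so far. Successive rectangles share a corner, so each further family costs only two inequalities.

## 4 What Fewer Hidden Particles Cannot Fit

Since quantum numbers may be arbitrarily large, one might expect a more ingenious code to do better. None does.

**Theorem 2** *For every $k\ge2$ there is a pattern on a grid of $k$ families that is fitted by no conservation theory with fewer than $2k$ hidden particles, whatever the number of selection rules and whatever their real values.*

The proof is again in Section 8. It uses the principle behind Lenstra's algorithm for integer programming ([1983]) and Kannan's parametric version of it ([1992]): a convex region without lattice points is thin in some integer direction. If one direction serves for all transitions, we can eliminate an unknown. If we can eliminate all unknowns, the pattern is defined by a few linear inequalities, and it cannot be arbitrary.

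The obstacle is that the thin direction may vary with the transition. The proof charges this variation to the hidden particles. A family that controls the magnitude of only one hidden multiplicity causes no trouble, because the resulting regions are nested, and a direction in which the largest is thin serves for them all. So each troublesome family uses up two hidden particles. A theory that escapes the argument needs $k-1$ such families. It also needs two unknowns to remain when the last of them is reached, and these require two further hidden particles. The total is $2(k-1)+2$.

## 5 Prediction With a Bounded Number of Hidden Particles

What does an inquirer gain from the assumption that there are at most $h$ hidden particles? Let each family have $n$ members.

Counting mind changes does not separate the positive values of $h$. Number the transitions $0,\dots,n^k-1$ in base $n$, which is an additive function. One hidden particle with quantum number $1$ then suffices to fit any final segment of this list. The segments form a chain, along which a reliable method that sees only possible transitions can be made to change its mind $n^k-1$ times.

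Counting errors is more informative. Suppose that nature presents transitions in any order. A deterministic method predicts whether each is possible, and is then told the answer. This gives the inquirer more than Schulte's model does, since she also learns of impossibilities. Let $e_k(n,h)$ be the least number of errors that a method can guarantee, assuming that the true pattern is fitted with at most $h$ hidden particles.

**Corollary 3** *For every $k\ge2$ there is a $\delta>0$ such that the following hold.*

1. *If $h\ge2k$, then $e_k(n,h)=n^k$.*
2. *If $h<2k$, then only $2^{O(n^{k-\delta})}$ patterns can be fitted, and $e_k(n,h)=O(n^{k-\delta})$. The implied constants depend only on $k$.*

Thus an inquirer who assumes at most $2k-1$ hidden particles can be right about all but a vanishing fraction of the transitions. One who admits a single further particle can be wrong about every one of them. It also follows that, as $n$ grows, almost all of the $2^{n^k}$ patterns require *exactly* $2k$ hidden particles. The proof gives no useful value of $\delta$, and I make no claim that the prediction method is computationally feasible.

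## 6 The Role of the Assumptions

The division into families is what makes the bound independent of the number of transitions. Without it the bound grows, though much more slowly than one hidden particle per observation.

**Proposition 4**

1. *Let $K$ consist of $N\ge2$ decays of one particle into distinct multisets of other particles. Every pattern on $K$ is fitted with $8\lceil\log_2N\rceil+2$ hidden particles and one integer-valued selection rule.*
2. *For infinitely many $N$, some pattern on such a set requires at least $\frac12\log_2N$ hidden particles.*

Two other restrictions would block Theorem 1. The first is to demand that every hidden particle have an antiparticle with opposite quantum numbers. Emitting the antiparticle then has the effect of absorbing the particle, and we are back with Schulte's integer combinations. If $a\to b$, $a\to b'$ and $a'\to b$ are allowed, so is $a'\to b'$, however many hidden particles there are.

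The second is to bound the quantum numbers. There are at most $(2B+1)^{kn+2k}$ theories of the kind in Theorem 1 with quantum numbers between $-B$ and $B$. To fit all patterns we therefore need

$$\log_2(2B+1)\ge\frac{n^k}{kn+2k}.$$

The theories in Theorem 1 store the data in the digits of their quantum numbers. They are not offered as plausible physics. They show that counting laws and entities does not capture what is implausible about them.

## 7 Conclusion

For transitions that involve one particle from each of $k$ families, the cost of a closest fit can be reduced from one emitted hidden particle per observation to $2k$ in all, and in the worst case no further. Below this number, a bound on hidden particles is a substantial empirical assumption, which excludes almost all patterns on large families and supports nearly perfect prediction. From this number on, it excludes no pattern. A theorist who admits that many hidden particles must get her predictions about these transitions from some other commitment, such as small quantum numbers or the existence of antiparticles.

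## 8 Proofs

Inequalities between vectors, including strict ones, are meant to hold in every coordinate. Distances refer to the maximum norm. An integer vector is *primitive* if its entries have greatest common divisor $1$.

### 8.1 The construction

The net occurrence vector of a transition counts its detected reagents positively and its detected products negatively. Deficits are linear functions of this vector, and so are all additive functions on a grid. The first lemma turns $h$ real inequalities into $h$ hidden particles. Bogart, O'Neill and Woods ([2023]) likewise perturb a cone to obtain a suitable integer matrix.

**Lemma 5** *Let $K$ be a finite set of net occurrence vectors and let $F\subseteq K$. Let $A$ and $C$ be real matrices with $h$ rows, where $C$ has $r$ columns and $1\le r<h$. Suppose that*

1. *the only real solution of $Cz\ge0$ is $z=0$;*
2. *for $v\in F$, the system $Av+Cz>0$ has an integer solution;*
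3. *for $v\in K\setminus F$, the system $Av+Cz\ge0$ has no integer solution.*

*Then $F$ is fitted by one integer-valued selection rule with $h$ hidden particles whose quantum numbers are positive.*

**Proof.** The hypotheses survive multiplying a row of $(A\,|\,C)$ by a positive number. They also survive small perturbations. Indeed, by compactness there is a $\sigma>0$ such that $\min_c(C'z)_c\le-\sigma\|z\|$ for all $z$ and all $C'$ near $C$. So the solutions of all nearby systems lie in one bounded set, and hypotheses 2 and 3 reduce to finitely many strict inequalities.

We may therefore make any given row integral as follows. Write its $C$-part in coordinates with respect to a chosen basis of $\mathbb Z^r$, and perturb it so that the last coordinate is nonzero. Scale the whole row so that this coordinate is $\pm P$ for a prime $P$. Then move each other entry by at most $2$ to an integer. If $P$ is large, the last step is a small perturbation relative to the scale.

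Treat the rows in order. For row $i\le r-1$, use a basis that begins with the first $i-1$ rows of $C$, and make coordinate $r-1$ indivisible by $P$. The last two coordinates are then coprime, so the first $i$ rows again extend to a basis. For rows $r$ and $r+1$, use a basis that begins with the first $r-1$ rows, and two different primes. Treat the remaining rows in any way. Now $A$ and $C$ are integral and the rows of $C$ generate $\mathbb Z^r$. Hence $C$ has an integer left inverse, and $\mathbb Z^h/C\mathbb Z^r$ is a free abelian group.

By hypothesis 1 and Stiemke's theorem of the alternative, there is a vector $\lambda>0$ with $C^{\mathsf T}\lambda=0$. We may take it to be integral. Put

$$M=1+\max_{v\in K}|\lambda\cdot Av|,\qquad Y=\{y\in\mathbb N^h:\lambda\cdot y\le2M\}.$$

The set $Y$ is finite. Since the quotient group is free, there is an integer vector $\nu$ with $C^{\mathsf T}\nu=0$ such that $\nu\cdot(Av-y)\ne0$ whenever $v\in K$, $y\in Y$ and $Av-y\notin C\mathbb Z^r$. Let $\eta=T\lambda+\nu$, where the integer $T$ is so large that, for all $v\in K$ and $y\in Y$,

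$$\eta\ge T\lambda/2,\qquad|\eta\cdot Av|\le TM,\qquad|\nu\cdot(Av-y)|<T.$$

Suppose that $\eta\cdot Av=\eta\cdot y$ with $y\in\mathbb N^h$. The first two inequalities give $y\in Y$. Also $\nu\cdot(Av-y)$ is a multiple of $T$, so it is zero by the third. Hence $Av-y\in C\mathbb Z^r$. Conversely, $Av-y\in C\mathbb Z^r$ implies $\eta\cdot Av=\eta\cdot y$.

Give hidden particle $c$ the quantum number $\eta_c$, and give the detectable particles the entries of $A^{\mathsf T}\eta$. This theory allows $v\in K$ iff $Av+Cz\ge0$ has an integer solution, that is, iff $v\in F$. $\square$

For $\alpha\in\mathbb Z[\sqrt2]$ let $\bar\alpha$ be its conjugate. Put

$$\Lambda=\{(\alpha,\bar\alpha):\alpha\in\mathbb Z[\sqrt2]\},\qquad\varepsilon=3+2\sqrt2,\qquad U=\operatorname{diag}(\varepsilon,\varepsilon^{-1}).$$

Then $\Lambda$ is a lattice in $\mathbb R^2$, and $U\Lambda=\Lambda$ because $\bar\varepsilon=\varepsilon^{-1}$. Every nonzero point of $\Lambda$ has norm at least $1$, because $\alpha\bar\alpha$ is a nonzero integer. The next lemma is a form of the specification property of hyperbolic toral automorphisms. The proof by homoclinic points is standard; compare Lind and Schmidt ([1999]).

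**Lemma 6** *For every $\theta>0$ there is a positive integer $R(\theta)$ with the following property. Let $S$ be a finite set of integers whose distinct members differ by at least $R(\theta)$, and let $\tau_s\in\mathbb R^2$ for $s\in S$. Then some $p\in\mathbb R^2$ satisfies $\operatorname{dist}(U^{-s}p-\tau_s,\Lambda)<\theta$ for all $s\in S$.*

**Proof.** The set $\mathbb Z[\sqrt2]^2$ is dense in $\mathbb R^2$, and each of its points is congruent modulo $\Lambda$ to a point $(\alpha,0)$ with $\alpha\in\mathbb Z[\sqrt2]$. As $\mathbb R^2/\Lambda$ is compact, finitely many such points come within $\theta/2$ of every point modulo $\Lambda$. Let $H$ bound $|\alpha|$ and $|\bar\alpha|$ for these points. We have

$$U^t(\alpha,0)=(\varepsilon^t\alpha,0)\equiv(0,-\varepsilon^{-t}\bar\alpha)\pmod\Lambda,$$

so $U^t(\alpha,0)$ is within $H\varepsilon^{-|t|}$ of $\Lambda$ for every integer $t$.

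Choose $(\alpha_s,0)$ from our finite set within $\theta/2$ of $\tau_s$ modulo $\Lambda$, and let $p=\sum_sU^s(\alpha_s,0)$. If the members of $S$ are at least $R$ apart, then $U^{-s}p$ is within $2H\sum_{i\ge1}\varepsilon^{-iR}$ of $(\alpha_s,0)$ modulo $\Lambda$. For large $R$ this is less than $\theta/2$. $\square$

**Lemma 7** *For every pattern $F$ on a grid $K$ of $k\ge2$ families, there are an additive function $b:K\to\mathbb R^{2k}$ and a real $2k\times(2k-2)$ matrix $C$ that satisfy the three hypotheses of Lemma 5, with $b(x)$ in place of $Av$.*

**Proof.** By enlarging the families, we may suppose that each has $n\ge2$ members, numbered $0,\dots,n-1$.

*Constants.* Set $R_k=0$. For $\ell=k-1,\dots,1$ in turn, set

$$\rho_\ell=\tfrac12\varepsilon^{-nR_{\ell+1}},\qquad\theta_\ell=\tfrac1{20}\rho_\ell\varepsilon^{-nR_{\ell+1}},\qquad R_\ell=\max\{nR_{\ell+1},R(\theta_\ell)\}.$$

For an initial segment $g=(x_1,\dots,x_\ell)$ of a tuple, let $s(g)=\sum_{a\le\ell}R_ax_a$. Since $R_a\ge nR_{a+1}$, the values of $s$ on distinct segments of length $\ell<k$ differ by at least $R_\ell$.

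Let $W$ be the open square $(\frac15,\frac3{10})^2$. For $0\le i<n$, the rectangle $\rho_\ell U^{R_{\ell+1}i}W$ contains an open ball of radius $\theta_\ell$, and

$$\rho_\ell U^{R_{\ell+1}i}W\subseteq(0,\tfrac3{20})^2.\tag{1}$$

*Encoding the pattern.* I construct vectors $B(g),p_\ell(i)\in\mathbb R^2$ and $z(g,i)\in\Lambda$ such that, for every $g$ of length $\ell<k$ and every $i$,

$$B(g)+p_\ell(i)-z(g,i)=\rho_\ell B(g,i).\tag{2}$$

For segments of all lengths $1,\dots,k$, they will also satisfy

$$B(g)\in\pm U^{s(g)}W,\tag{3}$$

where the sign is negative just in case $g$ is a complete tuple outside $F$.

Begin with $B(x_1)=U^{s(x_1)}(\frac14,\frac14)$. Suppose that $B$ is defined on segments of length $\ell$, and fix $i$. By Lemma 6 there is one vector $p_\ell(i)$ such that, for all $g$ of length $\ell$,

$$U^{-s(g)}\bigl(B(g)+p_\ell(i)\bigr)\in\Lambda\pm\rho_\ell U^{R_{\ell+1}i}W,$$

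with the sign that (3) prescribes for $(g,i)$. Applying $U^{s(g)}$ yields $z(g,i)$ and $B(g,i)$ as required.

*The inequalities.* Given $x\in K$, take unknowns $z_1,\dots,z_{k-1}\in\Lambda$. In a basis of $\Lambda$ these are $2k-2$ integer unknowns. Abbreviate

$$B_1=B(x_1),\qquad B_{\ell+1}=\bigl(B_\ell+p_\ell(x_{\ell+1})-z_\ell\bigr)/\rho_\ell,$$

and consider the $2k$ scalar inequalities

$$z_\ell-p_\ell(x_{\ell+1})\ge0\quad(1\le\ell<k),\qquad B_k\ge0.\tag{4}$$

The vector $B_k$ is a fixed linear combination of $B(x_1)$, the $p_\ell(x_{\ell+1})$ and the $z_\ell$. So (4) has the form $b(x)+Cz\ge0$ with $b$ additive. Its homogeneous version says that each $z_\ell\ge0$ and that a combination of the $z_\ell$ with negative coefficients is nonnegative. This forces $z=0$, which is hypothesis 1. For the other two hypotheses, note that

$$z_\ell-p_\ell(x_{\ell+1})=B_\ell-\rho_\ell B_{\ell+1}.$$

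If $x\in F$, take $z_\ell=z(x_1,\dots,x_{\ell+1})$. By (2), $B_\ell=B(x_1,\dots,x_\ell)$ for all $\ell$. By (1) and (3), every inequality in (4) holds strictly, since $\frac3{20}<\frac15$. This is hypothesis 2.

Conversely, take any solution of (4). Backward induction gives $0\le\rho_\ell B_{\ell+1}\le B_\ell$ for all $\ell<k$. Suppose that $B_\ell=B(g)$, where $g=(x_1,\dots,x_\ell)$. Then

$$U^{-s(g)}\rho_\ell B_{\ell+1}\in[0,\tfrac3{10}]^2,\qquad U^{-s(g)}\rho_\ell B(g,x_{\ell+1})\in(-\tfrac3{20},\tfrac3{20})^2.$$

By (2) these two vectors differ by a member of $\Lambda$. That member has norm less than $1$, so it is zero. By induction $B_k=B(x)$. Since $B_k\ge0$, condition (3) shows that $x\in F$. This is hypothesis 3. $\square$

**Proof of Theorem 1.** Combine Lemmas 7 and 5. $\square$

### 8.2 The lower bound

In this subsection a pattern comes with its grid. Its members are *positive* tuples, and the other tuples are *negative*. I consider only patterns that have tuples of both kinds. A *subgrid* is a product of subsets of the families. A *copy* of a pattern is a subgrid on which that pattern appears, up to renaming within each family.

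Part 1 of the next lemma is the partite lemma of Nešetřil and Rödl ([1989]).

**Lemma 8** *Let $\mathcal P$ be a pattern on $j\ge2$ families.*

1. *For every $t$ there is a pattern such that, however its positive tuples are coloured with $t$ colours, it contains a copy of $\mathcal P$ whose positive tuples all have one colour.*
2. *For some $n$ there is a pattern with $2n$ particles per family such that every subgrid with $n$ particles per family contains a copy of $\mathcal P$.*

**Proof.** Part 1. Let $\mathcal P$ have grid $K=\prod I_a$ and positive set $F$. Take the families $I_a^L$. Their tuples are the words of length $L$ over $K$; declare the words in $F^L$ positive.

The Hales–Jewett theorem ([1963]) says that for large $L$ every $t$-colouring of $F^L$ has a monochromatic line. That is, there are a nonempty set of positions, and fixed letters from $F$ in the other positions, such that all words obtained by filling the former with one repeated letter $x\in F$ have the same colour. Letting $x$ range over all of $K$ gives the required copy.

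Part 2. Enlarge $\mathcal P$ so that all its families have the same size $m$. Make each tuple of the large grid positive independently with probability $\frac12$. There are at most $2^{2jn}$ subgrids to consider, and each contains $\lfloor n/m\rfloor^j$ disjoint subgrids of side $m$. So the probability of failure is at most

$$2^{2jn}\bigl(1-2^{-m^j}\bigr)^{\lfloor n/m\rfloor^j}.$$

This tends to $0$ because $j\ge2$. $\square$

Fix $h$. A **system** for a pattern $F\subseteq K$ consists of an integer $h\times r$ matrix $C$ of rank $r$, an additive function $b:K\to\mathbb R^h$, and a *witness* $z(x)\in\mathbb Z^r$ for each positive $x$. We require that

$$y(x):=b(x)+Cz(x)\ge0\quad\text{for positive }x,$$

and that $b(x)+Cz\ge0$ have no integer solution for negative $x$. The case $r=0$ is permitted. Systems restrict to subgrids.

A class of systems on $j\ge2$ families is **universal** if it contains a system for every pattern on $j$ families, up to renaming. The next lemma lists three ways of simplifying a universal class.

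**Lemma 9** *Let a universal class be given.*

1. *Suppose that the positive tuples of all its systems are coloured from one finite set of colours. Then for some colour, the restrictions in which every positive tuple has that colour form a universal class.*
2. *Suppose that each system comes with an additive real function that is nonnegative on positive tuples. Then the restrictions on whose entire grid this function is nonnegative form a universal class.*
3. *Suppose that all systems have $r\ge1$ unknowns. Suppose that, for some constant $M$, each comes with a primitive $\psi\in\mathbb Z^r$ and an additive function $g$ such that $|\psi\cdot z(x)-g(x)|\le M$ on positive tuples. Then there is a universal class with $r-1$ unknowns. Each of its members arises from a restriction by a change that shrinks the column space of $C$ and preserves the vectors $y(x)$.*

**Proof.** Part 1. Otherwise each colour fails for some pattern. Take one pattern that contains copies of all these, and apply Lemma 8.1 to it.

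Part 2. Given $\mathcal P$, take a system for the pattern supplied by Lemma 8.2, with its function $f=\sum f_a$. Order each family by the values of $f_a$. The product of the lower halves contains a copy of $\mathcal P$, and hence a positive tuple. So $f\ge0$ on the product of the upper halves, which also contains a copy of $\mathcal P$.

Part 3. The integer $\psi\cdot z(x)-\sum_a\lfloor g_a(x_a)\rfloor$ lies in $[-M,M+j]$. By Part 1 we may suppose that it is constant. Then $\psi\cdot z(x)$ agrees on positive tuples with an additive function $g'$ that takes integer values on the whole grid. Change the basis of $\mathbb Z^r$ so that $\psi\cdot z$ is the last unknown, and substitute $g'(x)$ for that unknown. Positive tuples keep their vectors $y(x)$, and negative tuples acquire no solutions. $\square$

Part 1 also lets us suppose that any feature of systems with finitely many possible values is the same throughout the class.

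**Lemma 10** *For every $r\ge1$ there is a constant $\omega$ with the following property. Let $C$ be an integer $h\times r$ matrix and let $u\ge0$. Suppose that some translate of $Z=\{z\in\mathbb R^r:Cz\ge-u\}$ contains no integer point. Then there are a primitive $\psi\in\mathbb Z^r$ and vectors $\alpha,\beta\ge0$ such that*

$$C^{\mathsf T}\alpha=\psi,\qquad C^{\mathsf T}\beta=-\psi,\qquad(\alpha+\beta)\cdot u\le2\omega.$$

**Proof.** Khinchine's flatness theorem provides an $\omega$, depending only on $r$, with this property: for every convex body in $\mathbb R^r$ without integer points there is a nonzero $\psi\in\mathbb Z^r$ such that $\psi\cdot z$ varies by at most $\omega$ on the body (see Kannan and Lovász [1988]).

The same conclusion holds for $Z$. If $Z$ has empty interior, some nonzero row of $C$ is constant on it. Otherwise, apply the theorem to the intersections of the translate with larger and larger balls. The resulting vectors $\psi$ vary by at most $\omega$ on one fixed ball, so there are finitely many of them, and one serves for all of $Z$.

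We may take $\psi$ to be primitive. Since $0\in Z$, we have $|\psi\cdot z|\le\omega$ on $Z$. Linear programming duality, applied to the minima of $\psi\cdot z$ and $-\psi\cdot z$ on $Z$, gives $\alpha$ and $\beta$ with $\alpha\cdot u\le\omega$ and $\beta\cdot u\le\omega$. $\square$

**Proof of Theorem 2.** Let $h=2k-1$. Hidden particles with zero quantum numbers can be added freely. So suppose for contradiction that every pattern on $k$ families is fitted with exactly $h$ hidden particles.

*Step 1: From theories to systems.* Given a pattern on $K$, add a new particle $*$ to each family, and declare every tuple that contains a new particle positive. Take a theory that fits the enlarged pattern. Define $\Phi$ on $\mathbb Z^h$ by $\Phi(y)=\sum y_c\eta_c$.

Let $o=(*,\dots,*)$, and let $x^a$ result from $o$ by putting $x_a$ in position $a$. These tuples are positive since $k\ge2$, so their deficits lie in the image of $\Phi$. Moreover,

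$$\Delta(x)=\Delta(o)+\sum_a\bigl(\Delta(x^a)-\Delta(o)\bigr).$$

Choosing preimages term by term gives an additive $b:K\to\mathbb Z^h$ with $\Phi(b(x))=\Delta(x)$. Let the columns of $C$ be a basis of the group $\ker\Phi$. The theory allows $x\in K$ iff $b(x)+Cz\ge0$ has an integer solution. So we have a universal class on $k$ families, and we may suppose that $r$ is the same throughout.

*Step 2: Marks.* A **dependency** of a system is a vector $\lambda\ge0$ with $C^{\mathsf T}\lambda=0$. Put $\gamma=1/(h^hh!)$. A **marking** of a system on $j\le k$ families consists of

- distinct coordinates $c_1,\dots,c_d$, called *marks*;
- dependencies $\lambda^1,\dots,\lambda^d$;
- a function $u:K\to\mathbb R^h_{\ge0}$ that vanishes in the unmarked coordinates.

These must satisfy three conditions. The first two are required for each $i$ and each positive $x$, with $y=y(x)$.

**(M1)** $u_{c_i}(x)\le y_{c_i}\le hk\,u_{c_i}(x)$.

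**(M2)** $\lambda^i_{c_i}y_{c_i}\ge(\lambda^i\cdot y)/h$, and $\sum_{i'<i}\lambda^i_{c_{i'}}y_{c_{i'}}<\gamma\,(\lambda^i\cdot y)$.

**(M3)** Exactly $2(k-j)$ marks are designated as *spent*, and for these $u_c$ is constant. Every other mark $c$ is assigned to a family $a$, and $u_c(x)$ depends only on $x_a$. No two marks are assigned to the same family.

Thus $u$ is additive, and $y(x)\ge u(x)$ for positive $x$. The systems from Step 1 carry the empty marking. Markings are preserved by all three operations in Lemma 9.

Condition (M2) alone implies that

$$d\le h-r.\tag{5}$$

To see this, fix a positive tuple. Each $\lambda^i\cdot y$ is positive by (M2). Form the $d\times d$ matrix with entries $\lambda^i_{c_{i'}}y_{c_{i'}}/(\lambda^i\cdot y)$. Its entries lie in $[0,1]$. Those on the diagonal are at least $1/h$, and those below it are less than $\gamma$. Every permutation other than the identity uses an entry below the diagonal, so the determinant is at least

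$$h^{-d}-(d!-1)\gamma>0.$$

Hence the $\lambda^i$ are linearly independent. They lie in the kernel of $C^{\mathsf T}$, which has dimension $h-r$. This proves (5).

*Step 3: Adding a mark or removing an unknown.* Take a universal class of marked systems with common values of $j\ge2$, $r\ge2$ and $d$. I show how to obtain another universal class of marked systems, still on at least two families, in which $(d,r)$ has become either $(d+1,r)$ or $(d,r-1)$.

The dependencies of a system form a pointed polyhedral cone whose extreme rays have distinct supports. Choose a vector on each extreme ray, and call these vectors *circuits*. There are at most $2^h$ circuits, and every dependency is a nonnegative combination of them. Say that a circuit $\lambda$ is *new* at a positive tuple $x$ if

$$\sum_{c\text{ marked}}\lambda_cy_c(x)<\gamma\,\bigl(\lambda\cdot y(x)\bigr).$$

Colour $x$ 'none' if no circuit is new at $x$. Otherwise colour it with the support of some new circuit $\lambda$, together with a coordinate $c$ that maximizes $\lambda_cy_c(x)$. By Lemma 9.1 we may suppose that there is only one colour.

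*Case A: The colour names a circuit $\lambda$ and a coordinate $c$.* On positive tuples we have $\lambda_cy_c\ge(\lambda\cdot y)/h>0$. So $\lambda_c>0$, and $c$ is unmarked because $\lambda$ is new and $\gamma\le1/h$.

The additive function $f=\lambda\cdot b$ equals $\lambda\cdot y$ on positive tuples. By Lemma 9.2 we may suppose that $f\ge0$ on the whole grid. We can then write $f=\sum_af_a$ with every $f_a\ge0$: subtract from each term its minimum, and add the minimum of $f$ to the first term. By Lemma 9.1 we may suppose that one family $a$ supplies a largest term at every positive tuple. Define

$$u_c(x)=\frac{f_a(x_a)}{h\lambda_c}.$$

On positive tuples,

$$u_c\le\frac f{h\lambda_c}\le y_c\le\frac f{\lambda_c}\le hk\,u_c.$$

So appending $c$ and $\lambda$ to the marking preserves (M1) and (M2). Assign the new mark to family $a$. We may suppose that $a$ already had a mark either in all systems or in none. If in none, (M3) holds and we are done.

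If in all, there are now at least $2(k-j)+2$ marks. By (5),

$$2(k-j)+2\le h-r\le2k-3.$$

Hence $j\ge3$. Keep only the systems in which family $a$ has a single member. Delete this family, absorbing its constant contribution to $b$ into another family, and declare its two marks spent. The result is a universal class on $j-1\ge2$ families that satisfies (M1)–(M3).

*Case B: The colour is 'none'.* By (M1), for every positive $x$,

$$\lambda\cdot y(x)\le\frac{hk}\gamma\,\lambda\cdot u(x).\tag{6}$$

This holds for every circuit $\lambda$, and therefore for every dependency.

For each circuit, the additive function $\lambda\cdot(b-u)$ is nonnegative on positive tuples. After at most $2^h$ applications of Lemma 9.2, all these functions are nonnegative on the whole grid. By Farkas's lemma,

$$b(x)+Cz\ge u(x)\quad\text{has a real solution for every }x\in K.\tag{7}$$

Given a pattern $\mathcal P$, take a system for the pattern supplied by Lemma 8.2. Order each family by the values of $u_c$ for the mark $c$ assigned to it, or arbitrarily if it has none. By (M3), every coordinate of $u$ is nondecreasing in these orders. The product of the upper halves contains a negative tuple $x^*$. The product of the lower halves contains a copy of $\mathcal P$, and on this copy $u(x)\le u^*:=u(x^*)$.

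Let $z^0$ solve (7) for $x^*$. Every point of $z^0+\{z:Cz\ge-u^*\}$ solves $b(x^*)+Cz\ge0$, so none of these points is integral. Take $\psi,\alpha,\beta$ from Lemma 10. The vector $\lambda=\alpha+\beta$ is a dependency with $\lambda\cdot u^*\le2\omega$. For each positive $x$ in our copy of $\mathcal P$, inequality (6) gives

$$0\le\alpha\cdot b(x)+\psi\cdot z(x)=\alpha\cdot y(x)\le\lambda\cdot y(x)\le\frac{2\omega hk}\gamma.$$

The bound does not depend on $\mathcal P$. The restrictions to these copies form a universal class, and Lemma 9.3 applies to it with $g=-\alpha\cdot b$. This removes an unknown and keeps the marks.

*Step 4: The last unknown.* Since $d\le h$, repeating Step 3 leads to a universal class on at least two families with $r\le1$. Discard the marks.

Suppose that $r=1$. Replacing $z$ by $-z$ if necessary, we may assume that the column $C$ has a positive entry. Each positive tuple then has a least integer solution, which we take as its witness. This witness equals $\lceil-b_c(x)/C_c\rceil$ for some $c$ with $C_c>0$. By Lemma 9.1 we may suppose that $c$ is constant. Lemma 9.3, with $\psi=1$ and $M=1$, then reduces $r$ to $0$.

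If $r=0$, a tuple is positive iff $b(x)\ge0$. After $h$ applications of Lemma 9.2, we have a universal class in which $b\ge0$ on every grid. None of its systems has a negative tuple, which is a contradiction. $\square$

### 8.3 The remaining results

**Proof of Corollary 3.** Part 1. By Theorem 1 every pattern is consistent with the assumption. So nature can present each transition once and contradict every prediction. A method that remembers the answers makes no more than $n^k$ errors.

Part 2. The passage from one excluded pattern to a counting bound follows Chernikov, Palacín and Takeuchi ([2019]). Let $\mathcal F$ be the set of patterns on our grid that are fitted with fewer than $2k$ hidden particles. Say that $\mathcal F$ *shatters* a set $X$ if every subset of $X$ has the form $F\cap X$ with $F\in\mathcal F$.

Let $m$ bound the family sizes of the pattern in Theorem 2. Then no shattered set contains a subgrid of side $m$. By a theorem of Erdős ([1964]), a set of tuples without such a subgrid has at most $D=O(n^{k-1/m^{k-1}})$ members. By Sauer's lemma ([1972]), a class of subsets of an $n^k$-element set that shatters no set of more than $D$ elements has at most $(n^k+1)^D$ members. So $\log_2|\mathcal F|=O(n^{k-\delta})$ for any positive $\delta<1/m^{k-1}$.

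Finally, let the method predict with the majority of the unrefuted patterns in $\mathcal F$ (Littlestone [1988]). Each error at least halves their number, so there are at most $\log_2|\mathcal F|$ errors. $\square$

**Proof of Proposition 4.** Part 1. Let $t=2\lceil\log_2N\rceil$. Identify the decays with their net occurrence vectors, and choose $\alpha$ uniformly from the unit cube. For $v\ne v'$, the probability that $\alpha\cdot(v-v')$ is within $2^{-t}$ of an integer is $2^{1-t}$. There are fewer than $N^2/2$ pairs. So we can fix $\alpha$ such that the first $t$ binary digits of the fractional part of $\alpha\cdot v$ distinguish the members of $K$, and no $2^t\alpha\cdot v$ is an integer.

Apply Lemma 7 to the grid $\{0,1\}^t$ and the pattern formed by the digit strings of the members of $F$. This gives $2t$ inequalities in $2t-2$ unknowns, whose constant terms are affine functions of the digits $e_1,\dots,e_t$. Treat the digits, and a further variable $e_0$, as integer unknowns. Add the inequalities

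$$-\tfrac12\le e_i\le\tfrac32\quad(1\le i\le t),\qquad0\le\alpha\cdot v-e_0-\sum_{i=1}^t2^{-i}e_i\le2^{-t}.$$

These force $e_1,\dots,e_t$ to be the true digits, and they hold strictly at that solution. Their homogeneous versions force every $e_i$ to be $0$. All constants can be written as linear functions of $v$, since the decaying particle has net occurrence $1$. So Lemma 5 applies with $h=4t+2$ and $r=3t-1$.

Part 2. This is the parity argument of Bogart, O'Neill and Woods ([2022]). Take the $N=n(n+1)/2$ decays $a\to b_i+b_j$ with $1\le i\le j\le n$, and let $F$ consist of those with $i=j$. Given a theory that fits $F$, let $y^i\in\mathbb N^h$ make up the deficit of $a\to b_i+b_i$. If $2^h<n$, two of these vectors, $y^i$ and $y^j$, agree modulo $2$. Then $(y^i+y^j)/2\in\mathbb N^h$ makes up the deficit of $a\to b_i+b_j$, which is not in $F$. Hence $h\ge\log_2n\ge\frac12\log_2N$. $\square$
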